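# A lower bound for projection methods for pseudomonotone variational inequalities with a nonvanishing operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bnouhachem added a third projection to the method of He and Liao. For a Lipschitz pseudomonotone operator, his estimate gives a residual $\varepsilon$ after $O(\varepsilon^{-2})$ evaluations of the operator. We ask how far any number of further projections can reduce this count when the constraints are binding. Let the feasible set have interior points, and let the operator be pseudomonotone, $L$-Lipschitz and of norm at least $G>0$ on this set. Let a solution lie within distance $R$ of the starting point. For $G\le LR$ and $\varepsilon\le G^3/(LR)^2$, we prove that, in sufficiently high dimension, every deterministic method based on evaluations and projections needs $L^2R^2/(G\varepsilon)$ evaluations, up to a polylogarithmic factor. This is $LR/G$ times the order for monotone problems. A restarted extragradient method shows that the bound is sharp up to such a factor.

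*MSC:* 65K15; 90C33; 90C60

*Keywords:* Variational inequalities; Projection method; Pseudomonotone operators; Lower complexity bounds

## 1. Introduction

Projection methods are a standard tool for variational inequalities. The extragradient method of Korpelevich [10] uses two projections per iteration. He and Liao [8] chose the length of its second step to maximize a guaranteed decrease of the distance to the solution set. Bnouhachem [1] added a third projection, with a step length chosen on the same principle, and worked under pseudomonotonicity. Suppose that the operator is $L$-Lipschitz and that a solution lies within distance $R$ of the starting point. The estimate of [1] then gives a residual $\varepsilon$ after $O(L^2R^2/\varepsilon^2)$ evaluations, an order also obtained by Dang and Lan [6]. For monotone operators the right order is $LR/\varepsilon$. See [7,15] for methods, [7,11,13] for lower bounds, and [17] for recent extensions to higher-order oracles.

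When none of its projections is active, the third step of [1] is just a relaxation of the second. It is therefore natural to examine problems whose constraints must bind, namely those in which the norm of the operator is at least some $G>0$ on a feasible set with interior points. We know of no published lower bound for this class beyond the one inherited from monotone problems. We prove that, for $G\le LR$ and $\varepsilon\le G^3/(LR)^2$, the number of evaluations needed by deterministic methods in high dimension is

$$\Big(\frac{LR}{G}\Big)^2\cdot\frac{G}{\varepsilon}$$

up to a polylogarithmic factor, however many projections are allowed. Pseudomonotonicity is understood on the feasible set, which is all that the analysis in [1] uses.

The main contribution is the lower bound. We join about $(LR/G)^2$ monotone problems, each requiring about $G/\varepsilon$ evaluations, so that they must be solved one after another. The difficulty is to keep the resulting operator both pseudomonotone and far from zero. The matching upper bound is included to show that the exponents cannot be raised.

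## 2. Preliminaries

Let $K\subset R^n$ be closed and convex and let $T:K\to R^n$. The problem VI$(T,K)$ asks for $u^*\in K$ such that

$$\langle T(u^*),v-u^*\rangle\ge0,\quad\forall v\in K.\tag{2.1}$$

Its solutions are the zeros of $r(u,\rho):=u-P_K[u-\rho T(u)]$, where $\rho>0$. The projection onto a closed convex set $C$ satisfies

$$\langle z-P_C[z],v-P_C[z]\rangle\le0,\quad\forall v\in C.\tag{2.2}$$

The operator $T$ is pseudomonotone on $K$ if $\langle T(u),v-u\rangle\ge0$ implies $\langle T(v),v-u\rangle\ge0$ for all $u,v\in K$.

**Definition 2.1.** The class $\mathcal P(L,R,G)$ consists of the problems (2.1), in all dimensions, with the following properties:

- $K$ contains $0$ and has nonempty interior;
- on $K$, the operator $T$ is pseudomonotone and $L$-Lipschitz, and $\|T\|\ge G$;
- some solution has norm at most $R$.

An *$\varepsilon$-solution* is a point $u\in K$ with $L\|r(u,1/L)\|\le\varepsilon$.

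Without interior points the condition on $G$ would be empty, since one could append a constant component to $T$ on $K\times\{0\}$.

**Definition 2.2.** A *method with $N$ evaluations* is a deterministic procedure that knows $n,L,R,G,\varepsilon$ and returns a point after making requests of two kinds:

(a) at most $N$ requests for $T(u)$, which are refused if $u\notin K$;

(b) requests for the projection of a point onto $K$, or onto the intersection of $K$ with finitely many closed balls and half-spaces of its choice. An empty intersection is reported.

The total number of vectors submitted (points, centers and normals) may be arbitrarily large, but is bounded independently of the problem and of $n$.

We need two tools. The first bounds a residual from below.

**Lemma 2.1.** *Let $u,u'\in C$, $\rho>0$ and $r=u-P_C[u-\rho g]$. Then*

$$\rho\langle g,u-u'\rangle\le\|r\|\,(\rho\|g\|+\|u-u'\|).$$

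**Proof.** By (2.2), $\langle r-\rho g,u'-u+r\rangle\le0$. Expand and use the Cauchy–Schwarz inequality. □

The second is the resisting oracle of Nemirovski and Yudin [11], in the chain form of [3]. A rotated feasible set is also used in [18] for nonconvex minimization. Let $E_j$ denote the subspace of vectors whose coordinates after the $j$th vanish. A set is *closed under truncation* if its orthogonal projection onto each $E_j$ is contained in it.

**Lemma 2.2.** *Let $K_1\subset R^q$ be nonempty, closed, convex and closed under truncation, and let $T_1(K_1\cap E_j)\subset E_{j+1}$ for $1\le j<q$. For every method with $N\le q-2$ evaluations there are $n$ and an $n\times q$ matrix $V$ with orthonormal columns such that, on*

$$K=\{u:V^Tu\in K_1\},\qquad T(u)=VT_1(V^Tu),\tag{2.3}$$

*the method returns a point $u$ for which the last coordinate of $V^Tu$ is zero.*

**Proof.** Take $n$ large and fix the column $v_1$. Every later column is chosen orthogonal to the earlier columns and to all vectors submitted so far. When $v_1,\dots,v_j$ have been chosen, put

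$$K^{(j)}=\{u:(\langle v_1,u\rangle,\dots,\langle v_j,u\rangle,0,\dots,0)\in K_1\}.$$

Then $K\subset K^{(j)}$, and the two sets agree on the span $S$ of $v_1,\dots,v_j$ and the submitted vectors.

A request (a) can be answered after choosing one more column. A request (b) is answered with $K^{(j)}$ in place of $K$. The orthogonal projection onto $S$ maps $K^{(j)}$ and the given balls and half-spaces into themselves. Hence the answer lies in $S$, and so it is also correct for $K$.

At the end, at most $N+1<q$ columns have been chosen. Choose the others orthogonal also to the returned point. □

## 3. Basic results

In this section we construct the operator on which the lower bound rests. Fix integers $\ell\ge2$, $m=2^{\ell-1}$ and $1\le M\le m$, and put

$$b=1000\ell^2,\quad\theta=\frac1{20b},\quad\mu=\frac{8\ell}{\theta^2}=3.2\cdot10^9\ell^5,\quad\eta=\frac1{4\mu^2M}.\tag{3.1}$$

We do not try to save constants or powers of $\mu$.

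**Construction 3.1.**

**Step 1 (the set).** Write $x=(x^1,\dots,x^M)$ with blocks $x^i\in R^{m+1}$. Let $J=\mathrm{diag}(\sqrt m,\dots,\sqrt m,1)$. Define the *deficits* $y^i=\mathbf 1-Jx^i$ and $d_i=y^i_{m+1}$, and put $d_0=0$. Let

$$K_0=\{x:\ 0\le y^i_1\le\dots\le y^i_{m+1}\ \text{for all }i,\quad d_1\le\dots\le d_M\le1\}.$$

This polytope has interior points, contains $0$ and is closed under truncation. On it, $\|x\|^2\le2M$.

**Step 2 (one block).** For $w\in R^{m+1}$ put $w_0=0$ and $w_j=w_{m+1}$ for $j>m+1$. Define

$$(Aw)_j=w_j-w_{j-1}+\frac1{2\ell}\sum_{t\in\{1,2,4,\dots,m\}}\frac{w_j-w_{j+t}}t,\qquad1\le j\le m+1.$$

Let $\chi$ be a $C^1$ function with $\chi=0$ on $[0,\theta]$, $\chi=1$ on $[2\theta,\infty)$ and $0\le\chi'\le2/\theta$. Rounding the corner of $\min\{bd,(1-d)/8\}$ gives a $C^1$ function $\psi$ on $[0,1]$ with

$$\psi(d)=bd\ \text{ for }d\le2\theta,\qquad\psi(1)=0,\qquad0\le\psi\le\tfrac18,\qquad-\tfrac18\le\psi'\le b.$$

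For a block with deficits $y$ and $d=y_{m+1}$, put

$$h=-\frac{2\mu}b\,J\big[\chi(d)^2Ay+\psi(d)e_{m+1}\big].\tag{3.2}$$

Let $h_i(x)$ be this vector in block $i$ and zero in the other blocks.

**Step 3 (joining the blocks).** For a parameter $c\in[24M,25M]$ put

$$\varphi_j=e^{\mu d_j^2},\qquad\sigma_i=c-\eta\|x\|^2-\sum_{j=1}^{i-1}\varphi_j.$$

Given $x\in K_0$, let $i\le M$ be the largest index with $\sigma_i>0$. Write

$$\sigma=\sigma_i,\qquad\lambda=\varphi_{i-1}/\mu,\qquad s=\sigma/\lambda,\qquad\zeta=1-\chi(2d_i).$$

Let $p(s)=\mu-(\mu-1)s$ for $s\le1$ and $p(s)=1/s$ for $s\ge1$. Let $\omega(s)=\mu/p(\min\{s,\mu\})$, so that $1\le\omega\le\mu^2$. Define

$$\Psi=-p(s)\frac{\nabla\sigma}{\lambda}+\min\{s,1\}^2h_i,\qquad F_c(x)=\omega(s)^\zeta\,\Psi.\tag{3.3}$$

**Remark 3.1.** The sets $\{\sigma_i>0\}$ are convex and nested. Between two consecutive boundaries, $\Psi$ has a positive definite derivative. It consists of a barrier for the earlier blocks and of $h_i$, which is switched on in the layer $s<1$. This switch costs a factor $\mu^2$ in the size of the operator. The multiplier $\omega^\zeta$ recovers that factor when block $i$ is almost finished, and it is the only source of nonmonotonicity.

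We have $23M\le\sigma_1\le25M$. Since $\mu\theta^2/4=2\ell>\ln(25M)$,

$$\varphi_j\le25M\ \Rightarrow\ d_j<\theta/2.\tag{3.4}$$

In particular, $d_j<\theta/2$ for every $j<i$.

The first lemma is a discrete relative of the logarithmic Sobolev estimate of Brezis and Gallouet [2].

**Lemma 3.1.** *The form $|w|_A^2:=\langle Aw,w\rangle$ satisfies $|w|_A^2\ge w_{m+1}^2/4$. If $0\le y_1\le\dots\le y_{m+1}=d$, then*

$$\|Ay\|_1\le\tfrac32d,\qquad|\langle Ay,w\rangle|\le5\ell d\,|w|_A.$$

**Proof.** Put $D_t=t^{-1}\sum_{j\ge1}(w_j-w_{j+t})^2$. The identity $2a(a-a')=(a-a')^2+a^2-a'^2$ gives

$$\sum_{j=1}^{m+1}w_j(w_j-w_{j-1})\ge\tfrac12w_{m+1}^2,\qquad\frac1t\sum_{j=1}^{m+1}w_j(w_j-w_{j+t})\ge\tfrac12D_t-\tfrac12w_{m+1}^2.$$

Hence

$$|w|_A^2\ge\frac14w_{m+1}^2+\frac1{4\ell}\sum_tD_t.\tag{3.5}$$

Let $\bar w_t(j)$ be the mean of $w_j,\dots,w_{j+t-1}$. Then $|\bar w_t(j)-\bar w_t(j+t)|\le\sqrt{D_t}$, and therefore $|\bar w_t(j)-\bar w_{2t}(j)|\le\sqrt{D_t}$. Since $\bar w_1(j)=w_j$ and $\bar w_m(j+m)=w_{m+1}$, we get from (3.5) that

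$$\|w\|_\infty\le|w_{m+1}|+\sum_t\sqrt{D_t}\le\sqrt{4+4\ell^2}\,|w|_A\le3\ell|w|_A.$$

Finally, $\sum_j|y_j-y_{j-1}|=d$ and $\sum_j|y_j-y_{j+t}|\le td$. This gives the bound on $\|Ay\|_1$, and the last assertion follows. □

Part (iv) of the next lemma is an operator analogue of the inequality that defines the parameter of a barrier [12]. Derivatives are taken with respect to the block variable.

**Lemma 3.2.** *On $\{0\le y_1\le\dots\le y_{m+1}\le1\}$ the map (3.2) has the following properties.*

(i) *$\|h\|\le\mu\sqrt m$ and $\|h'\|\le\mu^2m$.*

(ii) *$h=\nabla(\mu d^2)$ when $d\le\theta$.*

(iii) *$h$ maps points of $E_j$ into $E_{j+1}$ for $0\le j\le m$.*

(iv) *$\langle h,v\rangle^2\le\frac\mu6\langle h'v,v\rangle$ for all $v$.*

(v) *If $\mu d^2\ge1$ and $v=-J^{-1}y$, then $\langle h,v\rangle\ge3\|v\|$.*

**Proof.** The map $w\mapsto(w_{j+t})_j$ has norm at most $\sqrt{t+1}$, so $\|A\|\le4$. Thus $\|h\|\le(4\mu/b)\sqrt m$ and $\|h'\|\le(2\mu/b)m(4+6/\theta+b)$, which gives (i). Part (ii) is immediate. On $E_j$ we have $y_l=1$ for $l>j$. Hence $\psi(d)=0$ and $(Ay)_l=0$ for $l>j+1$, which is (iii).

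Let a dot denote differentiation in the direction $v$, so that $\dot y=-Jv$. Write $\langle h,v\rangle=(2\mu/b)H_0$, where $H_0=\chi^2\langle Ay,\dot y\rangle+\psi\dot d$. Then

$$\dot H_0=\chi^2|\dot y|_A^2+2\chi\chi'\dot d\,\langle Ay,\dot y\rangle+\psi'\dot d^2.$$

If $d\le2\theta$, then $\psi'=1000\ell^2$, and the middle term is bounded in absolute value by

$$40\ell\chi|\dot d|\,|\dot y|_A\le\tfrac12\chi^2|\dot y|_A^2+800\ell^2\dot d^2.$$

If $d\ge2\theta$, then $\dot H_0\ge|\dot y|_A^2-\dot d^2/8\ge\frac12|\dot y|_A^2$. In both cases,

$$\dot H_0\ge\max\{\tfrac12\chi^2|\dot y|_A^2,\ \tfrac18\dot d^2\}.\tag{3.6}$$

Therefore $|H_0|\le5\ell\chi|\dot y|_A+|\dot d|/8\le8\ell\sqrt{\dot H_0}$. Since $64\ell^2\cdot2\mu/b\le\mu/6$, we obtain (iv).

For (v), integrate (3.6) along the segment from $0$ to $y$. This gives $H_0\ge d^2/8$. As $\|v\|\le\sqrt2d$, we get $\langle h,v\rangle/\|v\|\ge\mu d/(6b)\ge\sqrt\mu/(6b)\ge3$. □

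Call $(c,x)$ *regular* if none of the functions

$$\sigma_j-t\varphi_{j-1},\qquad1\le j\le M,\quad t\in\{0,1/\mu,1\},\tag{3.7}$$

vanishes there. Near a regular pair, $F_c$ is given by a single $C^1$ formula. It is convenient to write

$$F_c=-U\frac{\nabla\sigma}\lambda+Wh_i,\qquad U=\omega^\zeta p\le\mu,\qquad W=\omega^\zeta\min\{s,1\}^2\le\mu^2.$$

Note that

$$\frac1{25M}\le\frac1{\max\{\lambda,\sigma\}}\le\frac U\lambda\le\mu^2.\tag{3.8}$$

**Lemma 3.3.** *The map $(c,x)\mapsto F_c(x)$ is continuous, and $\|F_c\|\le2\mu^3\sqrt m$. At regular pairs, $\|F_c'\|\le\mu^7m$. Moreover, $F_c(K_0\cap E_j)\subset E_{j+1}$ for $0\le j<M(m+1)$.*

**Proof.** Continuity needs checking only where $\sigma_{i+1}=0$. There $\sigma_i=\varphi_i$, so (3.4) gives $\zeta=1$ and $h_i=\nabla\varphi_i/\varphi_i$. Also $s=\mu\varphi_i/\varphi_{i-1}\ge\mu$. Formula (3.3) with index $i$ thus gives $-\mu^2\nabla\sigma_{i+1}/\varphi_i$. So does the formula with index $i+1$, in which $s=0$.

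For $j<i$ the vectors $\nabla\varphi_j=2\mu d_j\varphi_j\nabla d_j$ are mutually orthogonal, $d_j<\theta/2$, and $1\le\varphi_j\le\varphi_{i-1}=\mu\lambda$. Since $M\le m$, it follows that

$$\|\nabla\sigma\|\le\mu^2\sqrt m\,\lambda,\quad\|\nabla^2\sigma\|\le\mu^3\lambda,\quad\|\nabla\lambda\|\le\mu\lambda,\quad\|\nabla s\|\le(1+s)\mu^2\sqrt m.$$

Regard $U$ and $W$ as functions of $(s,d_i)$. Their derivatives in $s$ are bounded in absolute value by $4\mu^2/(1+s)$, and those in $d_i$ by $\mu^2(8/\theta)\ln\mu\le\mu^3$. Hence $\|\nabla U\|,\|\nabla W\|\le5\mu^4\sqrt m$. Lemma 3.2(i) now gives $\|F_c\|\le2\mu^3\sqrt m$ and

$$\|F_c'\|\le2\mu^4\sqrt m+5\mu^6m+\mu^4m+5\mu^5m\le\mu^7m.$$

Finally, let $x\in E_j$ and let coordinate $j+1$ belong to block $l$. Then $d_l=1$, so $i\le l$ by (3.4). Thus $\nabla\sigma\in E_j$, and $h_i\in E_{j+1}$ by Lemma 3.2(iii). □

The next lemma provides a feasible direction of descent as long as the last coordinate is zero.

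**Lemma 3.4.** *If $x\in K_0$ and $d_M=1$, there is $x'\in K_0$ such that*

$$\|x-x'\|\ge\frac1{2\mu},\qquad\langle F_c(x),x-x'\rangle\ge2\|x-x'\|.$$

**Proof.** We have

$$F_c=\frac U\lambda\sum_{j<i}\nabla\varphi_j+Wh_i+\frac{2\eta U}\lambda x.$$

The last term has norm at most $1$ by (3.1) and (3.8). It suffices to prove the inequality for the other terms, with $3$ in place of $2$.

Suppose first that $\sigma\ge e\varphi_{i-1}$, so that $W\ge1$. We have $\varphi_i\ge\sigma$, by the choice of $i$ if $i<M$ and by (3.4) if $i=M$. Hence $\mu(d_i^2-d_{i-1}^2)\ge1$. Obtain $x'$ by multiplying the deficits of block $i$ by $d_{i-1}/d_i$. Then $x'\in K_0$ and $\|x-x'\|\ge d_i-d_{i-1}\ge1/(2\mu)$, and Lemma 3.2(v) applies.

Suppose now that $\sigma<e\varphi_{i-1}$. Then

$$23M\le\sigma_1\le\sigma+(M-1)\varphi_{i-1}<3M\varphi_{i-1},$$

so $\varphi_{i-1}>e^2$ and $i\ge2$. Define $t>0$ by $\mu t^2=\mu d_{i-1}^2-1\ge1$. Obtain $x'\in K_0$ by replacing each deficit in the blocks $j<i$ by its minimum with $t$. Then

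$$\frac1{2\mu}\le d_{i-1}-t\le\|x-x'\|\le\sqrt2\sum_{j<i}(d_j-t)_+.$$

If $j<i$ and $d_j>t$, then $\varphi_j\ge\varphi_{i-1}/e$, and (3.8) gives $U\varphi_j/\lambda\ge e^{-2}$. Therefore

$$\frac U\lambda\langle\nabla\varphi_j,x-x'\rangle\ge2e^{-2}\sqrt\mu\,(d_j-t)\ge3\sqrt2\,(d_j-t).$$

The other blocks are unchanged, and summation completes the proof. □

We now come to the key estimate. The failure of monotonicity is controlled by a vector whose length is polylogarithmic in $m$, although the bounds on $F_c$ and $F_c'$ grow like $\sqrt m$ and $m$.

**Theorem 3.1.** *Put $\eta_0=\eta/(13M)$. At each regular pair $(c,x)$ there is a vector $a_c(x)$, piecewise continuous in $c$, such that $\|a_c(x)\|\le\mu^2$, $\operatorname{supp}a_c(x)\subset\operatorname{supp}x$ and*

$$\langle F_c'(x)v,v\rangle\ge\langle a_c(x),v\rangle\langle F_c(x),v\rangle+\eta_0\|v\|^2,\quad\forall v.\tag{3.9}$$

**Proof.** Dots denote derivatives in the direction $v$. Put

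$$f=\langle\Psi,v\rangle,\quad H=\langle h_i,v\rangle,\quad X=\frac{\dot\sigma}\lambda,\quad Y=\frac{\dot\lambda}\lambda,\quad Q=\frac{2\eta p}\lambda\|v\|^2.$$

Then $\dot s=X-sY$. The functions $\varphi_j$ are log-convex, so $-\ddot\sigma\ge2\eta\|v\|^2+\mu\lambda Y^2$. (For $i=1$ we have $Y=0$.) We claim that

$$\dot f\ge Q,\qquad\dot f+\frac{\dot\omega}\omega f\ge Q-(\alpha_1Y+\alpha_2H)f,\tag{3.10}$$

with numbers $\alpha_1\in[0,1]$ and $\alpha_2\in[0,\mu+1]$ that do not depend on $v$.

*Case $s<1$.* Here $f=-pX+s^2H$ and $\dot X=\ddot\sigma/\lambda-XY$. Hence

$$\dot f-Q\ge(\mu-1)\dot sX+pXY+p\mu Y^2+2s\dot sH+s^2\dot H.\tag{3.11}$$

By Lemma 3.2(iv), the last two terms add up to at least $-\mu\dot s^2/6$. Using $X=\dot s+sY$, $(\mu-1)s+p=\mu$ and $p\ge1$, we obtain

$$\dot f-Q\ge(\tfrac56\mu-1)\dot s^2+\mu\dot sY+\mu Y^2\ge\mu(\tfrac12\dot s+Y)^2\ge0.$$

For the second inequality, add $(\dot\omega/\omega)f=(\mu-1)\dot sf/p$ to (3.11) and drop $s^2\dot H\ge0$. The terms in $\dot sX$ cancel. With $g=2s+(\mu-1)s^2/p\in[s,\mu+1]$, what remains is

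$$pXY+p\mu Y^2+g\dot sH.$$

Substituting $pX=s^2H-f$ and $\dot s=X-sY$ turns this into

$$\Big[\frac gp(sH)^2-(g-s)(sH)Y+p\mu Y^2\Big]-\Big(Y+\frac gpH\Big)f.$$

The bracket is nonnegative because $(g-s)^2\le4g\mu$. Thus (3.10) holds with $\alpha_1=1$ and $\alpha_2=g/p$.

*Case $s>1$.* With $Z=\dot\sigma/\sigma$ we have $f=H-Z$ and

$$\dot f=\dot H+Z^2-\ddot\sigma/\sigma\ge Z^2+Q.$$

If $s>\mu$, then $\dot\omega=0$ and we take $\alpha_1=\alpha_2=0$. If $s<\mu$, then $\dot\omega/\omega=Z-Y$. Since $Z^2+(Z-Y)f=H^2-(Y+H)f$, we take $\alpha_1=\alpha_2=1$. This proves (3.10).

Combining the two inequalities in (3.10) with weights $1-\zeta$ and $\zeta$ gives

$$\langle F_c'v,v\rangle=\omega^\zeta\Big(\dot f+\zeta\frac{\dot\omega}\omega f+\dot\zeta f\ln\omega\Big)\ge\omega^\zeta Q+\big[\dot\zeta\ln\omega-\zeta(\alpha_1Y+\alpha_2H)\big]\langle F_c,v\rangle.$$

By (3.8), $\omega^\zeta Q\ge\eta_0\|v\|^2$. The bracket is linear in $v$ and defines $a_c(x)$. It vanishes unless $d_i<\theta$. In that case $d_{i-1}<\theta$ as well, $H=2\mu d_i\dot d_i$ and $Y=2\mu d_{i-1}\dot d_{i-1}$. So $a_c(x)$ involves only the last coordinates of blocks $i-1$ and $i$, which are nonzero in $x$, and

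$$\|a_c(x)\|\le(8/\theta)\ln\mu+2\mu\theta(\mu+2)\le\mu^2.\qquad\square$$

## 4. The lower bound

We first add one variable, which converts (3.9) into pseudomonotonicity and gives the operator a large norm. The test that we use is the classical first-order criterion of [5,9].

**Theorem 4.1.** *Let $m,M,\mu$ be as in Section 3, and put $L_1=3\mu^7m$ and $G_1=\mu^5m$. There are $z_0\in(0,1]$ and a $C^1$ operator $T_1$ on $K_1=[0,z_0]\times K_0$ such that:*

(i) *$T_1$ is pseudomonotone and $L_1$-Lipschitz on $K_1$, and $\|T_1\|\ge G_1$;*

(ii) *$T_1(K_1\cap E_j)\subset E_{j+1}$ for $1\le j\le M(m+1)$;*

(iii) *$L_1\|r(u,1/L_1)\|\ge\frac12$ at every $u\in K_1$ whose last coordinate is zero.*

*If $M=1$, then $G_1$ may be replaced by any positive number.*

**Proof.** Let $F$ be the mean of $F_c$ over $c\in[24M,24M+\xi]$, where $\xi>0$ is small. The functions (3.7) are strictly concave in $x$, so each $F_c$ is piecewise $C^1$ on every segment of $K_0$. For fixed $x$, the pair $(c,x)$ is regular for all but finitely many $c$. By Fubini's theorem and dominated convergence, $F$ is therefore $C^1$ on $K_0$, and $F'$ is the mean of $F_c'$.

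Let $\bar a(x)$ be the mean of $a_c(x)$. As $\xi\to0$, the differences $F_c-F$ tend to zero uniformly. For small $\xi$ we thus have $\|F-F_{24M}\|\le\frac12$ and, by (3.9),

$$\langle F'v,v\rangle\ge\langle\bar a,v\rangle\langle F,v\rangle+\tfrac12\eta_0\|v\|^2.$$

Each $x$ has a neighborhood in $K_0$ on which this inequality holds with the constant vector $\bar a(x)$ and with $\eta_0/4$ in place of $\eta_0/2$. Shrink the neighborhood so that the nonzero coordinates of $x$ remain nonzero on it. A finite smooth partition of unity then gives a smooth field $a$ with $\|a\|\le\mu^2$, $\operatorname{supp}a(x)\subset\operatorname{supp}x$ and

$$\langle F'v,v\rangle-\langle a,v\rangle\langle F,v\rangle\ge\tfrac14\eta_0\|v\|^2.\tag{4.1}$$

Define

$$T_1(z,x)=\big(G_1,\ F(x)+G_1z\,a(x)\big).$$

Then $\|T_1\|\ge G_1$, and (ii) follows from Lemma 3.3. For small $z_0$,

$$\|T_1'\|\le\mu^7m+G_1\mu^2+G_1z_0\max\|a'\|\le L_1.$$

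Let $w=(v_0,v)\ne0$ be orthogonal to $T_1(z,x)$. Then $G_1v_0=-\langle F+G_1za,v\rangle$, so $v\neq0$ and

$$\langle T_1'w,w\rangle=\langle F'v,v\rangle-\langle a,v\rangle\langle F,v\rangle+G_1z\big(\langle a'v,v\rangle-\langle a,v\rangle^2\big).$$

By (4.1), this is positive if $z_0$ is small. Along any segment of $K_1$, the function $t\mapsto\langle T_1(u+tw),w\rangle$ therefore has a positive derivative at each of its zeros. It cannot pass from a nonnegative value to a negative one, which proves (i).

For (iii), put $g=F(x)+G_1za(x)$ and decrease $z_0$ so that $\|g-F_{24M}(x)\|\le1$ on $K_1$. The point $x'$ of Lemma 3.4 satisfies

$$\langle g,x-x'\rangle\ge\|x-x'\|,\qquad\|g\|/L_1\le1/(2\mu)\le\|x-x'\|.$$

By Lemma 2.1, the $x$-part of the residual has norm at least $1/(2L_1)$.

If $M=1$, take instead $T_1=(G_1,h_1)$ with any $G_1>0$. This operator is monotone. Properties (i)–(iii) follow in the same way from Lemma 3.2, with $x'$ the point whose deficits are zero. □

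We can now prove the main result.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<G\le LR$ and $0<\varepsilon\le G^3/(LR)^2$. If a method with $N$ evaluations, in the sense of Definition 2.2, returns an $\varepsilon$-solution of every problem in $\mathcal P(L,R,G)$, then*

$$N+1\ \ge\ c_0\,\frac{L^2R^2}{G\varepsilon}\,\Big(\ln\frac{2G}\varepsilon\Big)^{-70}.\tag{4.2}$$

*This remains true if only polyhedra $K$ and $C^1$ operators $T$ are admitted.*

**Proof.** Put $\kappa=LR/G$ and $\nu=G/\varepsilon$, so that $\nu\ge\kappa^2\ge1$. Let

$$\bar\mu=3.2\cdot10^9(\log_22\nu)^5,\qquad B=13\bar\mu^7.$$

It suffices to show that the method fails when $N+1\le\kappa^2\nu/(8B^2)$.

This assumption implies $\nu^2\ge8B^2$, so $\nu\ge2B$. Let $m\ge2$ be the power of two in $(\nu/(2B),\nu/B]$, and let $M=\max\{1,\lfloor\kappa^2/(2B)\rfloor\}$. Then

$$M\le m,\qquad\sqrt M\le\kappa,\qquad\mu\le\bar\mu,\qquad Mm>\frac{\kappa^2\nu}{8B^2}\ge N+1.$$

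Take the problem of Theorem 4.1. With $t=R/(2\sqrt M)$, replace $K_1$ by $tK_1$ and $T_1$ by $(Lt/L_1)T_1(\cdot/t)$. The new operator is pseudomonotone and $L$-Lipschitz. The new set is compact and lies in the ball of radius $R$ about $0$, so that ball contains a solution.

If $M\ge2$, then $M\le\kappa^2/(2B)$, and the norm of the operator is at least $LR/(6\mu^2\sqrt M)\ge G$. If $M=1$, we obtain the bound $G$ from the last sentence of Theorem 4.1. At feasible points whose last coordinate is zero,

$$L\|r(u,1/L)\|\ge\frac{LR}{12\mu^7m\sqrt M}\ge\frac{13}{12}\,\frac{LR}{\kappa\nu}>\varepsilon.$$

The embedding (2.3) preserves membership in $\mathcal P(L,R,G)$ and the norm of the residual. Lemma 2.2 applies with $q=1+M(m+1)$ and yields a problem on which the method fails. □

## 5. Sharpness of the bound

The bound (4.2) is attained, up to logarithms, by proximal steps [14] confined to small balls. For convex minimization, ball-constrained steps are studied in [4]. We need a quantitative form of the first-order condition of [5,9].

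**Lemma 5.1.** *Consider a problem in $\mathcal P(L,R,G)$ with $G>0$. Let $u,v\in K$ satisfy $\|v-u\|\le G/(2L)$, and let $g$ be a vector with $\langle T(u)-g,v-u\rangle\ge0$. Then*

$$\langle T(v)-g,v-u\rangle\ge-\frac{4L}G\|g\|\,\|v-u\|^2.$$

**Proof.** At an interior point where $T$ is differentiable, pseudomonotonicity gives $\langle T'w,w\rangle\ge0$ for $w\perp T$. Split a unit vector $w$ into its components along $T$ and orthogonal to $T$. With $k_0=2L/G$, this yields

$$\langle T'w,w\rangle\ge-k_0|\langle T,w\rangle|.$$

Let $v\ne u$, $w=(v-u)/\|v-u\|$ and $f(t)=\langle T(u+tw),w\rangle$. By the theorems of Rademacher and Fubini, the integrated form of $f'\ge-k_0|f|$ holds on almost every interior segment parallel to $w$. By continuity it holds on the given segment.

Since $f(0)\ge\langle g,w\rangle$, comparison with the equation $y'=-k_0|y|$ gives $f(t)\ge\langle g,w\rangle-2k_0t\|g\|$ for $k_0t\le1$. Take $t=\|v-u\|$. □

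**Algorithm 5.1.**

**Step 0.** Put $\Delta=G/(8L)$, $\beta=\varepsilon L/G$, $\rho=1/(4L)$, $I=\lceil16(G/\varepsilon)\ln(32LR/\varepsilon)\rceil$ and $w=0$.

**Step 1.** Let $C=\{u\in K:\|u-w\|\le\Delta\}$ and $S(u)=T(u)+\beta(u-w)$. Starting from $u^0=w$, compute for $0\le k<I$

$$\tilde u^k=P_C[u^k-\rho S(u^k)],\qquad u^{k+1}=P_C[u^k-\rho S(\tilde u^k)].$$

**Step 2.** If $u^I$ is an $\varepsilon$-solution, stop. Otherwise set $w=u^I$ and go to Step 1.

**Theorem 5.1.** *Let $0<\varepsilon\le G\le LR$. On $\mathcal P(L,R,G)$, Algorithm 5.1 stops after at most*

$$\Big(\frac{256L^2R^2}{G^2}+1\Big)(2I+1)=O\Big(\frac{L^2R^2}{G\varepsilon}\ln\frac{32LR}\varepsilon\Big)$$

*evaluations.*

**Proof.** Let $\bar w$ solve VI$(S,C)$. The center of the ball lies in $K$. Hence there is a multiplier $\lambda\ge0$, equal to zero unless $\|\bar w-w\|=\Delta$, such that

$$\langle T(\bar w)+(\beta+\lambda)(\bar w-w),v-\bar w\rangle\ge0,\quad\forall v\in K.\tag{5.1}$$

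For $v\in C$ we have $\lambda\langle\bar w-w,v-\bar w\rangle\le-\frac\lambda2\|v-\bar w\|^2$. Lemma 5.1 with $g=-(\beta+\lambda)(\bar w-w)$ therefore gives

$$\langle S(v),v-\bar w\rangle\ge\Big(-\frac{\beta+\lambda}2+\beta+\frac\lambda2\Big)\|v-\bar w\|^2=\frac\beta2\|v-\bar w\|^2.$$

Apply (2.2) to the two projections, with test points $u^{k+1}$ and $\bar w$, and use $\rho(L+\beta)\le\frac12$. We obtain

$$\|u^{k+1}-\bar w\|^2\le\|u^k-\bar w\|^2-\tfrac34\|u^k-\tilde u^k\|^2-\rho\beta\|\tilde u^k-\bar w\|^2\le\Big(1-\frac\varepsilon{8G}\Big)\|u^k-\bar w\|^2.$$

Consequently,

$$\|u^I-\bar w\|\le\frac{\Delta\varepsilon}{32LR}\le\min\Big\{\frac\varepsilon{4L},\frac{\Delta^2}{4R}\Big\}.$$

If $\lambda=0$, then (5.1) gives $L\|r(\bar w,1/L)\|\le\beta\Delta=\varepsilon/8$. As $r(\cdot,1/L)$ is $3$-Lipschitz, the algorithm stops.

If $\lambda>0$, take $v=u^*$ in (5.1), where $u^*$ is a fixed solution with $\|u^*\|\le R$. Pseudomonotonicity gives $\langle\bar w-w,u^*-\bar w\rangle\ge0$, and so

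$$\|\bar w-u^*\|^2\le\|w-u^*\|^2-\Delta^2.$$

By induction, $\|w-u^*\|\le R$ and $\|u^I-u^*\|\le\|w-u^*\|-\Delta^2/(4R)$. This case can occur at most $4R^2/\Delta^2$ times. □

## 6. Relationship to some existing methods

- **Methods of Bnouhachem [1] and of He and Liao [8].** An iteration of [1] has the form
$$\tilde u^k=P_K[u^k-\rho_kT(u^k)],\quad\bar u^k=P_K[u^k-\alpha_k\rho_kT(\tilde u^k)],\quad u^{k+1}=P_K[u^k-\tau_k(u^k-\bar u^k)],$$
and $\tau_k=1$ gives the method of [8]. In its range of parameters, Theorem 4.2 covers all deterministic rules that compute $\rho_k,\alpha_k,\tau_k$ from the observed values, including self-adaptive ones. It also covers any number of further projection steps.

- **Method of Solodov and Svaiter [16].** Its projection onto the intersection of $K$ and a half-space is a request of type (b). Keeping all earlier half-spaces does not circumvent (4.2).

- **Accelerated methods for monotone problems [7,15].** Their order $LR/\varepsilon$ does not extend to $\mathcal P(L,R,G)$. Indeed, let $L=R=1$ and $G=\varepsilon^a$ with $0\le a\le1/3$. By Theorems 4.2 and 5.1, the optimal number of evaluations is $\varepsilon^{-1-a+o(1)}$ as $\varepsilon\to0$. In this range, the exponent $2$ that follows from [1] can be lowered to $1+a$ and no further.

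Two cases are not settled here. First, let $G^3/(LR)^2<\varepsilon\le G$. Applying Theorem 4.2 with $G$ increased to $(\varepsilon L^2R^2)^{1/3}$ gives the lower bound $(LR/\varepsilon)^{4/3}$ up to logarithms, which does not match Theorem 5.1 in general. Second, our operators are defined on $K$ only. We do not know whether (4.2) persists for operators that are pseudomonotone on all of $R^n$.
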